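\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{Sample Complexity of Stochastic Minimax Problems\\ Whose Distribution Depends on the Inner Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
In a stochastic minimax problem, the data may respond to the decisions of both players. Trust region methods can learn a nonparametric response to the outer variable by local regression. A response to the inner variable is harder: it can destroy concavity, and it affects the primal function through the whole inner feasible set. We determine the resulting sample complexity. If the inner problem is $\nu$-weakly concave, finding an $\epsilon$-stationary point costs $\epsilon^{-6}$ times the packing number of the inner feasible set at scale $\Theta(\epsilon/\sqrt{\nu})$, up to a factor polynomial in the dimensions and $\log(1/\epsilon)$. In particular, for an $m$-dimensional inner variable and a strongly concave loss, the optimal exponent of $1/\epsilon$ is $6+m$. For a response of H\"older smoothness $\beta\geq2$ it is $\max\{(3\beta+m)/(\beta-1),\,4+2m/\beta\}$. For concave inner problems of polylogarithmic dimension it is $6$, whatever the value of $\beta$. A trust region algorithm attains these rates, and the lower bounds hold for all randomized algorithms.

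\section{Introduction}
Stochastic minimax models, such as those of robust classification and competitive pricing, are often deployed in populations that react to the decisions made \cite{perdomo,wood}. This leads to the stochastic minimax problem with a decision-dependent distribution (SMDD)
\begin{equation}\label{eq:smdd}
\min_{x\in\R^n}\Phi(x),\qquad \Phi(x)\coloneqq\max_{y\in\cY}\cL(x,y),\qquad
\cL(x,y)\coloneqq\underset{\omega\sim\mathcal D(x,y)}{\mathbb E}[l(x,y,\omega)],
\end{equation}
where the loss $l$ and the compact convex set $\cY\subset\R^m$ are known. We consider the regression model
\[
\omega=\psi(x,y)+\xi\in\R^d ,
\]
in which the response $\psi$ and the law of the noise $\xi$ are unknown. A \emph{sample} is a fresh draw of $\omega$ at a point of $\R^{n+m}$ chosen by the algorithm.

Wood and Dall'Anese \cite{wood} introduce SMDD and study its equilibrium points and saddle points. Narang et al.\ \cite{narang} treat monotone games. Gao and Liu \cite{asgda} allow nonconvexity in $x$ and give complexity bounds when $\psi$ is affine and the inner problem is concave or satisfies a Polyak--{\L}ojasiewicz inequality. Gao, Liu and Luo \cite{source}, building on \cite{cleo}, dispense with a parametric model. They fit $\psi$ by linear regression in trust regions and prove almost sure asymptotic stationarity when $l$ is strongly concave in $y$. Their result has no rate, and it requires $\psi$ to depend on $x$ alone. They explain this restriction by observing that a local fit of $\psi$ would otherwise not yield a usable model of $\Phi$. Without an inner variable, $\mathcal O(\epsilon^{-6})$ samples are known to suffice \cite{hikima,du}, and $\mathcal O(\epsilon^{-9/2})$ when the Hessian is Lipschitz \cite{liuwan}.

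In this paper we remove the restriction and find its exact price. Strong concavity of $l(x,\cdot,\omega)$ no longer makes $\cL(x,\cdot)$ concave, so some global search over $\cY$ is to be expected. The main question is whether this search can be done once and then updated cheaply as $x$ moves. Let $\cN(t)$ be the largest number of points of $\cY$ with pairwise distances greater than $t$, with $\cN(\infty)=1$. We prove the following.
\begin{itemize}
\item[(a)] If $\psi$ has a Lipschitz Jacobian, as in \cite{source}, and $\cL(x,\cdot)$ is $\nu$-weakly concave, the sample complexity is
\begin{equation}\label{eq:rate1}
\epsilon^{-6}\,\cN\big(\epsilon/\sqrt\nu\big).
\end{equation}
One global search costs $\epsilon^{-4}\cN(\epsilon/\sqrt\nu)$, and every algorithm must pay for $\epsilon^{-2}$ of them. With no condition on $\nu$, the rate on a ball is $\epsilon^{-6-m}$.
\item[(b)] If $\psi$ has H\"older smoothness $\beta\geq2$ and $\nu$ is unrestricted, the sample complexity is
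\begin{equation}\label{eq:rate2}
\epsilon^{-3\beta/(\beta-1)}\,\cN\big(\epsilon^{1/(\beta-1)}\big)+\epsilon^{-4}\,\cN\big(\epsilon^{2/\beta}\big).
\end{equation}
The first term pays for travelling to a stationary point, and the second for locating it on arrival. Either can dominate.
\item[(c)] If $\cL(x,\cdot)$ is concave, then about $\epsilon^{-6}$ samples are still needed for every $\beta$, already when $n,m=\mathcal O(\log^2(1/\epsilon))$. If $\psi$ depends only on $x$, then $\epsilon^{-3\beta/(\beta-1)}+\epsilon^{-4}$ suffice. Dependence on the inner variable can therefore cancel the whole benefit of smoothness, even under concavity.
\end{itemize}
In (a) and (b), the upper and lower bounds agree up to constants in the arguments of $\cN$ and a factor polynomial in $n,m,d$ and $\log(1/\epsilon)$. The lower bounds require $n\geq Cm\log^2(1/\epsilon)$. We count samples, not arithmetic operations. We do not determine the rate for smaller $n$, or the joint dependence on $\beta>2$ and small $\nu$ for fixed $m$.

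Several earlier works are close to ours. Jin et al.\ \cite{jin} reach a stationary point of a nonconcave maximum with $\mathcal O(\epsilon^{-4})$ calls to a maximization oracle. Ostrovskii et al.\ \cite{ostrovskii} treat sets $\cY$ so small that one Taylor model suffices. Noisy global maximization of a single smooth function is well understood \cite{wang}. Our upper bounds use cutting planes, applied to nonconvex problems in \cite{hinder}, the concavification of \cite{abb}, and the penalty in Ekeland's principle \cite{ekeland}. The main new work lies in the lower bounds. Chains of hidden directions come from Carmon et al.\ \cite{carmon}, and chain constructions for nonconvex--concave problems with gradient oracles appear in \cite{wu}. The idea of hiding each link of a chain in one of many components of a maximum is used for convex problems in \cite{ball}. Zhou et al.\ \cite{zhou} show by a recursive construction that $\epsilon^{-2}$ exact queries are needed for minimization in dimension seven. Our construction is also recursive. It has two further properties: many links are revealed only through a small signal at a hidden value of $y$, and rescaling the blocks of variables makes the function smooth at unit scale.

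Section~\ref{sec:alg} gives the algorithm and the assumptions. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:ex} evaluates them on two examples.

\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for Euclidean and operator norms, $\cB(x,\delta)$ for a closed ball and $\TV$ for total variation distance. The constants $c,C>0$ may change from line to line and depend only on the parameters $L$ and $\beta$ below. For an accuracy $\epsilon$ and a failure probability $\alpha$ in $(0,1/3]$, the symbol $\tO(a)$ denotes a quantity at most $C\,(nmd\log\frac1{\epsilon\alpha})^{C}a$.

\section{TR Algorithm}\label{sec:alg}
The primal function need not be differentiable. Under the assumptions below it is weakly convex, and Danskin's theorem gives
\begin{equation}\label{eq:danskin}
\partial\Phi(x)=\operatorname{conv}\{\nabla_x\cL(x,y):\ y\in\cY,\ \cL(x,y)=\Phi(x)\}.
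\end{equation}
We call $x$ \emph{$\epsilon$-stationary} if some $x'\in\cB(x,\epsilon)$ satisfies $\operatorname{dist}(0,\partial\Phi(x'))\leq\epsilon$. Up to constants, this is the usual Moreau envelope criterion \cite{davis}. When $\Phi$ has a Lipschitz gradient, as in \cite{source}, it amounts to $\|\nabla\Phi(x)\|=\mathcal O(\epsilon)$.

\begin{algorithm}[H]
\caption{Penalized trust region algorithm (TR)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $\delta_0\in(0,1]$, $x^0=0$, $\rho_0=\epsilon\delta_0/20$, $\gamma_0=\epsilon/4$.
\FOR{$k=0,1,2,\dots$}
\STATE With $f_k(x)\coloneqq\Phi(x)+\gamma_k\|x-x^k\|$, use samples to find $x^{k+1}\in\cB(x^k,\delta_k)$ such that
\begin{equation}\label{eq:sub}
f_k(x^{k+1})\leq\min_{\cB(x^k,\delta_k)}f_k+\rho_k .
\end{equation}
\IF{$\|x^{k+1}-x^k\|>\delta_k/2$}
\STATE $(\delta_{k+1},\rho_{k+1},\gamma_{k+1})=(\delta_k,\rho_k,\gamma_k)$.
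\ELSIF{$\rho_k>\epsilon^2/4$}
\STATE $(\delta_{k+1},\rho_{k+1},\gamma_{k+1})=(\delta_k/2,\ \rho_k/4,\ \gamma_k+5\rho_k/\delta_k)$.
\ELSE
\STATE Return $x^{k+1}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call a step \emph{long} if it passes the test in Step 4, and \emph{short} otherwise. This test takes the place of the usual ratio test. The increase of the penalty in Step 7 ensures that a short step is followed only by short steps, so the expensive, accurate models are built only logarithmically many times. Section~\ref{sec:upper} gives two implementations of Step 3.

We now state the assumptions and two estimation lemmas. Throughout, $L\geq1$ and $\mu>0$.

\begin{ass}\label{a1}
$\Phi(0)-\inf\Phi\leq L$, and $\cY\subset\cB(0,1)$ is nonempty, compact and convex.
\end{ass}
\begin{ass}\label{a2}
The law of $\xi$ does not depend on $(x,y)$, and $\mathbb E\xi=0$, $\|\xi\|\leq1$.
\end{ass}
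\begin{ass}\label{a3}
The functions $l:\R^n\times\cY\times\R^d\to\R$ and $\psi:\R^{n+m}\to\R^d$ are $L$-Lipschitz and have $L$-Lipschitz derivatives. Each $l(x,\cdot,\omega)$ is $\mu$-strongly concave.
\end{ass}

These are normalized versions of the conditions in \cite{source}, with $\psi$ allowed to depend on $y$. By the chain rule, $\cL$ and $\nabla\cL$ are $\ell$-Lipschitz with $\ell\coloneqq5L^3$. Strong concavity of the loss is not used in our upper bounds, but all our hard instances have it. The next two assumptions are imposed only where stated.

\begin{ass}\label{a4}
For a known $\nu\in[0,\ell]$ and every $x$, the function $\cL(x,\cdot)-\frac\nu2\|\cdot\|^2$ is concave on $\cY$.
\end{ass}
\begin{ass}\label{a5}
For a known $\beta\geq2$ and $r\coloneqq\lceil\beta\rceil-1$, we have $\|D^r\psi(z)-D^r\psi(z')\|\leq L\|z-z'\|^{\beta-r}$ for all $z,z'$.
\end{ass}
Assumption~\ref{a4} with $\nu=\ell$ and Assumption~\ref{a5} with $\beta=2$ follow from Assumption~\ref{a3}.

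\begin{lem}\label{lem:reg}
Let $p\leq n+m$, $h\in(0,1]$ and $H\geq1$. Let $g$ be a function on $\R^p$ with at most $d$ components, observed with independent centered noise of norm at most $2L$. Suppose that $\|g(z)-P(z)\|\leq H\|z-z_0\|^\beta$ for all $z$, where $P$ is a polynomial of degree at most $r$. Then $\tO(h^{-2\beta})$ observations yield a polynomial $\widehat g$ of degree at most $r$ such that, with probability at least $1-\alpha$,
\[
\|\widehat g-g\|\leq2Hh^\beta\quad\text{on }\cB(z_0,h).
\]
\end{lem}
\begin{proof}
Let $D=\binom{p+r}{r}$, and choose nodes $\zeta_1,\dots,\zeta_D$ in the unit ball that maximize the absolute Vandermonde determinant. By Cramer's rule their Lagrange polynomials satisfy $|P_i|\leq1$ on that ball. Chebyshev's growth bound, applied on lines through the origin, gives $|P_i|\leq(2\lambda)^r$ on $\cB(0,\lambda)$ for $\lambda\geq1$.

Take $\lambda=(2^{r+1}D)^{1/(\beta-r)}$. By Hoeffding's inequality, $\tO(h^{-2\beta})$ observations give means $\bar g_i$ that are all within $H(h/\lambda)^\beta$ of $g(z_0+h\zeta_i/\lambda)$, with probability at least $1-\alpha$. The least squares fit is $\widehat g(z)=\sum_i\bar g_iP_i(\lambda(z-z_0)/h)$. On $\cB(z_0,h)$ it satisfies
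\[
\|\widehat g-P\|\leq D(2\lambda)^r\cdot2H(h/\lambda)^\beta=Hh^\beta .
\]
Adding $\|P-g\|\leq Hh^\beta$ gives the claim.
\end{proof}

The second lemma is known. It follows from the $\operatorname{poly}(m,\log T)\sqrt T$ regret bound of Agarwal et al.\ \cite{agarwal} by averaging the queries and keeping the best of $\mathcal O(\log(1/\alpha))$ independent runs. See also \cite{belloni}.

\begin{lem}[\cite{agarwal}]\label{lem:concave}
Let $g$ be concave and $1$-Lipschitz on a known compact convex subset of $\cB(0,1)\subset\R^m$. Suppose that each query returns the value of $g$ plus fresh centered noise bounded by $1$. For $\eta,\alpha\in(0,1/3]$, a point within $\eta$ of the maximum value can be found with probability at least $1-\alpha$ using at most $C(m\log\frac1{\eta\alpha})^C\eta^{-2}$ queries.
\end{lem}

\section{Complexity Analysis}\label{sec:upper}
We first bound the cost of one subproblem. The first implementation uses weak concavity and the second uses smoothness. In both propositions we drop the index $k$ from $f_k,\delta_k,\rho_k,\gamma_k$ and assume $c\epsilon^2\leq\rho\leq1$ and $\gamma\leq1$. Failure probabilities are divided equally among the subroutine calls. This costs only a factor $\tO(1)$, because $\cN(t)\leq(1+2/t)^m$.

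\begin{prop}\label{prop:cut}
Suppose Assumptions \ref{a1}--\ref{a4} hold and $\rho=8\ell\delta^2$. Then \eqref{eq:sub} can be achieved with probability at least $1-\alpha$ using $\tO\big(\rho^{-2}\cN(\sqrt{\rho/(4\nu)})\big)$ samples.
\end{prop}
\begin{proof}
Put $\eta=\rho/4=2\ell\delta^2$ and $t=\sqrt{\eta/\nu}$. A sample at $(x,y)$ gives the value $l(x,y,\omega)$, which equals $\cL(x,y)$ plus centered noise bounded by $2L$.

\textbf{Step 1: the inner problem.} Fix $x$. A maximal $t$-separated subset of $\cY$ has at most $\cN(t)$ points $v$, and the convex cells $\cY\cap\cB(v,t)$ cover $\cY$. On such a cell, $\cL(x,y)-\frac\nu2\|y-v\|^2$ is concave and $3\ell$-Lipschitz, and lies between $\cL(x,y)-\eta/2$ and $\cL(x,y)$. Maximize it to accuracy $\eta/4$ by Lemma~\ref{lem:concave}, after rescaling. Estimate $\cL(x,\cdot)$ to accuracy $\eta/8$ at each resulting point and keep the best one. With $\tO(\eta^{-2}\cN(t))$ samples, this gives $y\in\cY$ with $\cL(x,y)\geq\Phi(x)-\eta$.

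\textbf{Step 2: the outer problem.} Let $K_0=\cB(x^k,\delta)$. Given a convex body $K_i$, let $z_i$ be its centroid and let $y_i$ be the output of Step 1 at $z_i$. Lemma~\ref{lem:reg} with $\beta=2$ and $H=\ell$ gives an affine function $A_i$ within $\eta$ of $\cL(\cdot,y_i)$ on $K_0$. The convex function $M_i=A_i+\gamma\|\cdot-x^k\|$ then satisfies
\[
M_i\leq f+\eta\ \text{ on }K_0,\qquad M_i(z_i)\geq f(z_i)-2\eta .
\]
There is a half-space with $z_i$ on its boundary on which $M_i\geq M_i(z_i)$. Remove its interior from $K_i$ to obtain $K_{i+1}$. By Gr\"unbaum's theorem \cite{grunbaum}, $\operatorname{vol}K_{i+1}\leq(1-1/e)\operatorname{vol}K_i$.

Shrink $K_0$ by the factor $\delta/2$ about a minimizer of $f$ on $K_0$. Since $f$ is $2\ell$-Lipschitz, $f\leq\min_{K_0}f+\eta$ on the shrunken ball. Comparing volumes, some point $\bar x$ of this ball is removed by one of the first $\lceil3n\log(2/\delta)\rceil$ cuts, say cut $i$. Return the centroid $z_{i'}$ with the smallest value $M_{i'}(z_{i'})$ among these cuts. Then
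\[
f(z_{i'})\leq M_i(z_i)+2\eta\leq M_i(\bar x)+2\eta\leq\min_{K_0}f+4\eta .\qedhere
\]
\end{proof}

\begin{prop}\label{prop:poly}
Suppose Assumptions \ref{a1}--\ref{a3} and \ref{a5} hold and $2\delta\leq h\coloneqq(\rho/(16L^2))^{1/\beta}$. Then \eqref{eq:sub} can be achieved with probability at least $1-\alpha$ using $\tO(\rho^{-2}\cN(h/2))$ samples. If $\psi$ is known not to depend on $y$, then $\tO(\rho^{-2})$ samples suffice.
\end{prop}
\begin{proof}
Take a maximal $(h/2)$-separated subset of $\cY$, and let $v(y)$ be a point of it nearest to $y$. For each of its points $v$, Taylor's theorem and Lemma~\ref{lem:reg} give a polynomial $\widehat\psi_v$ within $2Lh^\beta=\rho/(8L)$ of $\psi$ on $\cB((x^k,v),h)$. If $\psi$ does not depend on $y$, a single polynomial in $x$ serves for all $v$.

Draw $M$ more samples at one point and subtract their mean. This gives residuals $e^i=\xi^i-\bar\xi$. Define
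\[
\cL^k(x,y)\coloneqq\frac1M\sum_{i=1}^Ml\big(x,y,\widehat\psi_{v(y)}(x,y)+e^i\big).
\]
For $M=\tO(\rho^{-2})$, Hoeffding's inequality and a union bound over a $c\rho$-net give, with the required probability, $\|\bar\xi\|\leq\rho/(8L)$ and
\[
\Big|\frac1M\sum_il(x,y,\psi(x,y)+\xi^i)-\cL(x,y)\Big|\leq\frac\rho4\quad\text{on }\cB(x^k,\delta)\times\cY .
\]
Hence $|\cL^k-\cL|\leq\rho/2$ on this set. Any minimizer over $\cB(x^k,\delta)$ of the continuous function $\sup_y\cL^k(\cdot,y)+\gamma\|\cdot-x^k\|$ therefore satisfies \eqref{eq:sub}.
\end{proof}

\begin{lem}\label{lem:outer}
Suppose Assumptions \ref{a1}--\ref{a3} hold and \eqref{eq:sub} holds at every iteration. Then Algorithm~\ref{alg} returns an $\epsilon$-stationary point. It performs at most $L/\rho_0+1$ iterations with $\rho_k=\rho_0$ and $\mathcal O(\log(1/\epsilon))$ further iterations, each with $\rho_k\geq\epsilon^2/16$.
\end{lem}
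\begin{proof}
The ratio $\rho_k/\delta_k$ starts at $\epsilon/20$ and is halved in Step 7. Hence $\gamma_k\leq3\epsilon/4$ for all $k$.

If step $k$ is short, then $\cB(x^{k+1},\delta_k/2)\subset\cB(x^k,\delta_k)$. By \eqref{eq:sub} and the triangle inequality,
\begin{equation}\label{eq:trap}
\Phi(x)+\gamma_k\|x-x^{k+1}\|\geq\Phi(x^{k+1})-\rho_k\qquad\text{for }x\in\cB(x^{k+1},\delta_k/2).
\end{equation}
If the algorithm continues, then $f_{k+1}(x^{k+2})\leq\Phi(x^{k+1})+\rho_k/4$. Subtracting \eqref{eq:trap} at $x^{k+2}$ gives
\[
(5\rho_k/\delta_k)\,\|x^{k+2}-x^{k+1}\|\leq5\rho_k/4,
\]
so step $k+1$ is short as well. All long steps therefore use the initial parameters. Each of them decreases $\Phi$ by at least $\gamma_0\delta_0/2-\rho_0\geq\rho_0$. This proves the iteration counts.

Let $k$ be the last iteration, and let $x'$ minimize $\Phi+\epsilon\|\cdot-x^{k+1}\|$ over $\cB(x^{k+1},\delta_k/2)$. By \eqref{eq:trap}, $(\epsilon-\gamma_k)\|x'-x^{k+1}\|\leq\rho_k$. Thus $\|x'-x^{k+1}\|\leq4\rho_k/\epsilon\leq\min\{\epsilon,\delta_k/5\}$. So $x'$ is an interior minimizer, and $\operatorname{dist}(0,\partial\Phi(x'))\leq\epsilon$.
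\end{proof}

\begin{thm}\label{thm:upper}
Suppose Assumptions \ref{a1}--\ref{a3} hold. With a suitable $\delta_0$ and probability at least $1-\alpha$, Algorithm~\ref{alg} returns an $\epsilon$-stationary point after the following number of samples.
\begin{itemize}
\item[\rm(i)] Under Assumption~\ref{a4}: $\ \tO\big(\epsilon^{-6}\cN(c\epsilon/\sqrt\nu)\big)$.
\item[\rm(ii)] Under Assumption~\ref{a5}: $\ \tO\big(\epsilon^{-3\beta/(\beta-1)}\cN(c\epsilon^{1/(\beta-1)})+\epsilon^{-4}\cN(c\epsilon^{2/\beta})\big)$. If $\psi$ is known not to depend on $y$, both packing numbers may be replaced by $1$.
\end{itemize}
\end{thm}
\begin{proof}
For (i), take $\delta_0=\epsilon/(160\ell)$. Then $\rho_0=8\ell\delta_0^2=\epsilon^2/(3200\ell)$, so Step 7 is never executed. Apply Proposition~\ref{prop:cut}, Lemma~\ref{lem:outer} and a union bound.

For (ii), take $\delta_0=(\epsilon/(320\cdot2^\beta L^2))^{1/(\beta-1)}$. Then $16L^2(2\delta_0)^\beta=\rho_0=c\epsilon^{\beta/(\beta-1)}$. Since $\beta\geq2$, Step 7 preserves the inequality $16L^2(2\delta_k)^\beta\leq\rho_k$. Thus Proposition~\ref{prop:poly} applies at every iteration. The two groups of iterations in Lemma~\ref{lem:outer} give the two terms.
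\end{proof}

\section{Lower Bounds}\label{sec:lower}
An algorithm \emph{solves} a class of instances with $N$ samples if, on each instance and with probability at least $2/3$, it draws at most $N$ samples and returns an $\epsilon$-stationary point. It may be randomized and adaptive, and it knows the loss and the noise law. By truncation, we may assume that it never draws more than $N$ samples.

Our instances have $d=1$. The noise has density $\sigma^{-1}\cos^2(\pi t/(2\sigma))$ on $[-\sigma,\sigma]$ for some $\sigma\in(0,1]$. The value $\sigma=0$ stands for $\xi=0$.

\subsection{The hard function}
Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
\[
\langle v\rangle=\sqrt{1+\|v\|^2},\qquad R(a)=\int_0^a\chi(t)\chi(4-t)\,dt,\qquad B(t)=10\big(1-\tanh(t/10)\big).
\]
The function $R$ is nondecreasing, takes values in $[0,4]$, vanishes on $(-\infty,0]$, and has slope $1$ on $[1,3]$. The function $B$ is decreasing, takes values in $(0,20)$, and has $|B'|\geq0.4$ on $[-10,10]$.

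\emph{The tree.} Let $\mathcal T_{-1}$ be a single leaf. For $j\geq0$, the binary tree $\mathcal T_j$ has a root of \emph{level} $j$ and left subtree $\mathcal T_{j-1}$. Its right subtree is another copy of $\mathcal T_{j-1}$ if $j$ is odd, and a leaf if $j$ is even. The word \emph{node} will mean an internal vertex.

For even $J\geq2$, the tree $\mathcal T_J$ has $T=2^{J/2}$ nodes of level $0$ and $\bar k=3T-2$ nodes in all. Number the leaves $0,\dots,\bar k$ from left to right. Number the nodes $1,\dots,\bar k$ so that leaf $k-1$ is the last leaf of the left subtree of node $k$, and leaf $k$ is the first leaf of its right subtree. Node $\bar k$ is the root. Let $j(k)$ be the level of node $k$. By construction, the parent of leaf $k-1$ has level at least $j(k)-2$.

\emph{The secrets.} Let $b\geq1$ be an integer, $w\in(0,\infty]$, and let $\mathcal V\subset\cY$ consist of $K=\cN(2w)$ points at distances greater than $2w$. Node $k$ holds a \emph{secret} $(u_k,v_k)$. The secrets are independent and uniform on $\{\pm b^{-1/2}\}^b\times\mathcal V$. Set
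\[
\kappa_k(y)=\chi\big(1-\|y-v_k\|^2/w^2\big)\ \text{ if }j(k)=0,\qquad\kappa_k(y)=1\ \text{ otherwise}.
\]
Each $\kappa_k$ has maximum $1$ on $\cY$. If $w=\infty$, all $\kappa_k$ equal $1$.

\emph{The function.} Let $z=(z^0,\dots,z^J)\in(\R^b)^{J+1}$ and $\kappa\in[0,1]^{\bar k}$. Put $S_j=2^{j/3}$ and
\[
D_{-1}=0,\qquad D_j=(1+\mathbf 1_{\{j\text{ odd}\}})D_{j-1}+36S_j,\qquad c_j=D_{j-1}+32S_j .
\]
Summing the recursion gives $c_j\leq D_j\leq C2^{j/2}$. For a node $k$ of level $j$, define
\[
a_k(z)=u_k^\top z^j-\tfrac45\langle z^j\rangle,\qquad\theta_k(z)=\chi(a_k(z)-2).
\]
Attach to leaf $k-1$ the function $\kappa_kS_jB(u_k^\top z^j)$, and attach $0$ to the last leaf. If the left and right children of node $k$ carry the functions $G_k^-$ and $G_k^+$, attach to node $k$ the function
\begin{equation}\label{eq:rec}
G_k=(1-\theta_k)G_k^-+\theta_k(G_k^+-c_j)-S_jR(a_k).
\end{equation}
Let $G(z,\kappa)$ be the function at the root. It is a convex combination of the leaf functions, with weights independent of $\kappa$, plus terms independent of $\kappa$.

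One may think of $\theta_k$ as a switch that sends a search to the left when it is $0$ and to the right when it is $1$. Descent visits the leaves in order. At leaf $k-1$, the next direction $u_k$ can be seen only through the leaf function, and at level $0$ only when $y$ is near $v_k$.

Every leaf below a node of level $j$ takes values in $[0,20S_{j+2}]\subset[0,32S_j]$. Induction in \eqref{eq:rec} gives
\begin{equation}\label{eq:range}
-D_j\leq G_k\leq32S_j,\qquad G_k^--G_k^++c_j\geq0 .
\end{equation}

\begin{lem}\label{lem:smooth}
There are constants $C_p$, depending only on $p$, with the following properties.
\begin{itemize}
\item[\rm(i)] $\|D_z^pG\|\leq C_p2^{J/2}$ for $p\geq1$, and $\|\nabla_{z^j}G\|\leq C_12^{j/2}$ for every $j$.
\item[\rm(ii)] Let $0<\tau\leq w$ be finite. As a function of $(S_0z^0,\dots,S_Jz^J,y/\tau)$, the map $G(z,\kappa(y))$ has gradient bounded by $C_12^{J/6}$ and $p$-th derivative bounded by $C_p$ for every $p\geq2$.
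\end{itemize}
\end{lem}
\begin{proof}
In this proof $C$ depends only on $p$. The derivatives of positive order of $a_k$, and hence of $\theta_k$ and $R(a_k)$, are bounded in $z$ independently of $b$.

\textbf{Part (i):} Let $M_j^p$ be the supremum of $\|D^p_zG_k\|$ over all nodes of level $j$, with $M_{-1}^p=0$. A leaf attached at level $j$ has derivatives bounded by $CS_j$. The Leibniz rule, \eqref{eq:rec} and \eqref{eq:range} give
\[
M_j^p\leq M_{j-1}^p+C\sum_{i=1}^{p-1}M_{j-1}^{p-i}+C2^{j/2}.
\]
Induction on $p$ yields $M_j^p\leq C2^{j/2}$. As a function of $z^j$ alone, $G$ is a constant plus a combination of the $G_k$ of level $j$, with constant nonnegative weights of sum at most one. This gives the bound on $\nabla_{z^j}G$.

\textbf{Part (ii):} In the new variables, all leaf functions have bounded derivatives of each positive order, because $\kappa_k$ is constant unless $S_{j(k)}=1$. Now let $M_j^p$ be the supremum of the $p$-th derivatives over all leaves and all nodes of level at most $j$. Then $M_{-1}^p\leq C$ and
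\[
M_j^p\leq M_{j-1}^p+C\sum_{i=1}^{p-1}S_j^{-i}M_{j-1}^{p-i}+C2^{j/2}S_j^{-p}.
\]
For $p=1$ this gives $M_j^1\leq C2^{j/6}$. For $p\geq2$, induction on $p$ bounds the increment by $C2^{-j/6}$, which is summable.
\end{proof}

The next lemma excludes spurious stationary points. Theorem~\ref{thm:lower} uses only the case $\widehat z=z$, $\lambda_j=1/10$.

\begin{lem}\label{lem:stat}
Let $\|\widehat z^j-z^j\|\leq1/100$ for all $j$. Let $\lambda_j\geq1/10$, with equality whenever $\|\widehat z^j\|\leq20$. Suppose that
\begin{equation}\label{eq:small}
\Big\|S_j^{-1}\nabla_{z^j}G(z,\kappa)+\lambda_j\frac{\widehat z^j}{\langle\widehat z^j\rangle}\Big\|\leq\frac1{100}\qquad\text{for }j=0,\dots,J.
\end{equation}
Then there is a path from the root to a leaf with $\theta_k(z)=0$ at every left turn and $\theta_k(z)=1$ at every right turn. It ends either at the last leaf, in which case $a_{\bar k}(z)>2$, or at a leaf $k-1$ with $\kappa_k<1$.
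\end{lem}
\begin{proof}
Suppose the path has been built down to a node $k$ of level $j$. As a function of $z^j$ alone, $G$ then equals $G_k$ plus a constant. Among the leaves below $k$, only leaf $k-1$ involves $z^j$. Let $\varpi\geq0$ be its weight in $G_k$. Differentiating \eqref{eq:rec} gives
\[
-S_j^{-1}\nabla_{z^j}G=\alpha_1\Big(u_k-\frac45\frac{z^j}{\langle z^j\rangle}\Big)+\alpha_2u_k ,
\]
where $\alpha_2=\varpi\kappa_k|B'(u_k^\top z^j)|$ and, by \eqref{eq:range},
\[
\alpha_1=R'(a_k)+S_j^{-1}\chi'(a_k-2)(G_k^--G_k^++c_j)\geq R'(a_k)\geq0 .
\]
Thus \eqref{eq:small} says that $(\alpha_1+\alpha_2)u_k$ is within $1/100$ of
\[
e\coloneqq\tfrac45\alpha_1\,z^j/\langle z^j\rangle+\lambda_j\,\widehat z^j/\langle\widehat z^j\rangle .
\]
If $\|z^j\|\leq19$, then $\lambda_j=1/10$, and comparing norms gives
\begin{equation}\label{eq:alphas}
\alpha_1/5+\alpha_2\leq0.11 .
\end{equation}

If $\|z^j\|\leq10$, then $a_k\leq2$ and $\theta_k=0$, so the path turns left.

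If $\|z^j\|>10$, then $\|e\|\geq0.099$. The angle between $e$ and $z^j$ is at most $\arcsin0.001$, and the angle between $e$ and $u_k$ is at most $\arcsin0.102$. Hence $u_k^\top z^j\geq0.99\|z^j\|$ and $a_k\geq0.18\|z^j\|>1$. When $\|z^j\|>19$, this gives $a_k>3$. Otherwise \eqref{eq:alphas} gives $R'(a_k)<1$, which again forces $a_k>3$. So $\theta_k=1$ and the path turns right.

This constructs the path. It ends at the last leaf only if it turns right at the root. If it ends at leaf $k-1$, it turns left at node $k$. At that node $\|z^j\|\leq10$ and $\varpi=1$, so \eqref{eq:alphas} gives $0.4\kappa_k\leq0.11$.
\end{proof}

\subsection{The cost of reaching the last leaf}
We begin with a form of the standard bound for detecting one hidden bump.

\begin{lem}\label{lem:needle}
Let $Z_1,\dots,Z_K$ be disjoint sets, and let $|g_i-g_0|\leq a\mathbf 1_{Z_i}$ for $1\leq i\leq K$, where $a>0$. Let $P_i$ be the law of the transcript, including the random seed, of an algorithm that observes $g_i+\xi$ at no more than $N$ adaptively chosen points. If $N\leq10^{-5}K(1+\sigma^2/a^2)$, then $\frac1K\sum_{i=1}^K\TV(P_0,P_i)\leq\frac1{10}$.
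\end{lem}
\begin{proof}
Let $M=\lfloor\sigma^2/(4800a^2)\rfloor$, so that $N\leq K(M+1)/20$. Let $P_i'$ be the law obtained by answering the first $M$ queries in $Z_i$ with $g_i$ and all other queries with $g_0$. If $M=0$, then $P_i'=P_0$.

Otherwise, the square root of the noise density has derivative of squared $L^2$ norm $\pi^2/(4\sigma^2)$. Two shifts of this density at distance at most $a$ therefore have Hellinger affinity at least $1-3a^2/(2\sigma^2)$. Along any transcript, at most $M$ of the conditional laws under $P_0$ and $P_i'$ differ. By backward induction, the affinity of $P_0$ and $P_i'$ is at least $(1-3a^2/(2\sigma^2))^M$. Hence $\TV(P_0,P_i')\leq(3Ma^2/\sigma^2)^{1/2}\leq1/40$.

Let $E_i$ be the event that more than $M$ queries lie in $Z_i$. The laws $P_i$ and $P_i'$ agree outside $E_i$. Thus
\[
\TV(P_0,P_i)\leq\tfrac1{40}+P_i'(E_i)\leq\tfrac1{20}+P_0(E_i).
\]
Finally, $\sum_iP_0(E_i)\leq N/(M+1)\leq K/20$.
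\end{proof}

\begin{prop}\label{prop:info}
Let $0<A\leq1$ and $b\geq C\log(2TK/A)$. Suppose an algorithm observes $A\,G(z,\kappa(y))+\xi$ at no more than $N\leq cTK(1+\sigma^2/A^2)$ adaptively chosen points $(z,y)$ and then outputs a point $z$. Then $a_{\bar k}(z)>0$ with probability at most $1/3$ over the secrets, the noise and the seed.
\end{prop}
\begin{proof}
Treat the output as one last query, which is not answered. Say that a query \emph{hits} node $k$ if $a_k(z)>0$. By Hoeffding's inequality, a query independent of $u_k$ hits $k$ with probability at most $e^{-b/4}$.

\textbf{Step 1: the nodes are found in order.} Let $G^{(k)}$ be obtained from $G$ by replacing $\theta_i$ and $R(a_i)$ with $0$ for all $i>k$. It equals $G$ at every query that hits no node $i>k$. A leaf $i>k$ lies in the right subtree of node $i$, so it has weight zero in $G^{(k)}$. Hence $G^{(k)}$ depends only on the secrets $1,\dots,k+1$, and on secret $k+1$ only through leaf $k$.

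Consider an auxiliary game with a counter that starts at $0$. When the counter is $k$ and a query hits node $k+1$, the counter rises by one. Each query is answered with $G^{(k')}$ in place of $G$, where $k'$ is the counter after this update. Up to the moment at which the counter reaches $k-1$, the game is independent of secret $k$. Therefore the probability that some query, submitted while the counter is at most $k-2$, hits some node $k$ is at most $3T(N+1)e^{-b/4}\leq1/12$. Outside this event the auxiliary and true games coincide, and the output can hit the root only if the counter reaches $\bar k$.

\textbf{Step 2: each node of level $0$ needs a new search.} For each of the $T-1$ nodes $k\geq2$ of level $0$, let \emph{stage $k$} consist of the queries answered with $G^{(k-1)}$. The stage begins with the query that raises the counter to $k-1$. Put $N_0=\lfloor10^{-5}K(1+\sigma^2/(20A)^2)\rfloor$. Call the stage \emph{fast} if it begins and one of the next $N_0$ queries hits node $k$.

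Condition on the secrets before $k$ and on the history up to the choice of the first query of the stage. Secret $k$ is still uniform. Continuing to answer with $G^{(k-1)}$ for $N_0$ queries does not change whether the stage is fast. Compare this experiment with the one in which $\kappa_k$ is replaced by $0$. In the latter, the transcript is independent of secret $k$, so a hit has probability at most $N_0e^{-b/4}\leq1/40$. The two mean responses differ by at most $20A$, and only where $\|y-v_k\|<w$. These sets are disjoint for different values of $v_k$. Applying Lemma~\ref{lem:needle} for each fixed $u_k$, we find that the stage is fast with probability at most $1/40+1/10=1/8$.

By Markov's inequality, the probability that at least half of the $T-1$ stages are fast is at most $1/4$. A completed stage that is not fast contains at least $N_0+1$ samples. For small $c$ we have $N\leq(T-1)(N_0+1)/2$. So the counter reaches $\bar k$ with probability at most $1/4$. Together with Step 1, this gives the bound $1/4+1/12=1/3$.
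\end{proof}

\subsection{Main lower bounds}
Let $q(y)=\frac12\|y\|^2\chi(2-\|y\|^2)$. This function equals $\frac12\|y\|^2$ on the unit ball, and its derivatives of every order are bounded independently of $m$.

\begin{thm}\label{thm:lower}
Let $\mu=1$, and let $L$ be at least a sufficiently large constant depending only on $\beta$. Let $\epsilon\leq c$ and $n\geq Cm\log^2(1/\epsilon)$. Fix any nonempty compact convex $\cY\subset\cB(0,1)$.
\begin{itemize}
\item[\rm(i)] For every $\nu\in[0,\ell]$, solving the class given by Assumptions \ref{a1}--\ref{a4} requires
\[
N\geq c\,\epsilon^{-6}\,\cN(C\epsilon/\sqrt\nu).
\]
Even with noise-free samples, it requires $N\geq c\,\epsilon^{-2}\cN(C\epsilon/\sqrt\nu)$.
\item[\rm(ii)] If $\cY$ has diameter at least $1$, solving the class given by Assumptions \ref{a1}--\ref{a3} and \ref{a5} requires
\[
N\geq c\,\epsilon^{-3\beta/(\beta-1)}\cN(C\epsilon^{1/(\beta-1)})+c\,\epsilon^{-4}\cN(C\epsilon^{2/\beta}).
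\]
\end{itemize}
\end{thm}
\begin{proof}
In part (i) we set $\beta=2$.

\textbf{Step 1: the instance.} Put $\tau=(200\epsilon)^{1/(\beta-1)}$ and $A=\tau^\beta=200\epsilon\tau$. Then $200\epsilon\leq\tau\leq1$. Let $J$ be the largest even integer with $T=2^{J/2}\leq1/A$. Let $w\geq\tau$, and take the smallest $b$ allowed in Proposition~\ref{prop:info}. Then $(J+1)b\leq Cm\log^2(1/\epsilon)$. Split the first $(J+1)b$ coordinates of $x$ into blocks $x^0,\dots,x^J$ and ignore the others. Set $z^j(x)=x^j/(\tau S_j)$ and
\begin{equation}\label{eq:inst}
\psi(x,y)=A\,G(z(x),\kappa(y))+q(y),\qquad
l(x,y,\omega)=\omega-\frac12\|y\|^2+\frac A{10}\sum_{j=0}^JS_j\langle z^j(x)\rangle .
\end{equation}
The loss does not involve the secrets and is $1$-strongly concave in $y$. Its last term has gradient at most $20\epsilon\sqrt{J+1}\leq C$ and Hessian at most $A/\tau^2\leq1$, and it is minimized at $x=0$. Hence \eqref{eq:range} gives $\Phi(0)-\inf\Phi\leq CAT\leq C$.

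By Lemma~\ref{lem:smooth}(ii), the gradient of $\psi-q$ is at most $C\epsilon T^{1/3}\leq C$. Its $p$-th derivative is at most $C_p\tau^{\beta-p}$ for $p\geq2$, so its Hessian is bounded. For $\beta>2$, its $r$-th derivatives at two points at distance $t$ differ by at most $C\tau^{\beta-r}\min\{1,t/\tau\}\leq Ct^{\beta-r}$. Thus Assumptions \ref{a1}--\ref{a3} and \ref{a5} hold once $L$ is large enough.

On $\cY$, the objective $\cL$ depends on $y$ only through a convex combination of leaf functions. Hence
\begin{equation}\label{eq:curv}
\|\nabla_y^2\cL\|\leq C_0A/w^2
\end{equation}
for an absolute constant $C_0\geq1$.

\textbf{Step 2: stationary points hit the root.} Let $x$ be $\epsilon$-stationary, with witness $x'$. Since $G$ is affine in $\kappa$, formula \eqref{eq:danskin} provides a convex combination $\kappa$ of vectors $\kappa(y)$, taken over maximizers $y$ of $\cL(x',\cdot)$, such that
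\[
\frac A\tau\Big\|S_j^{-1}\nabla_{z^j}G(z,\kappa)+\frac{z^j}{10\langle z^j\rangle}\Big\|\leq\epsilon\quad\text{for all }j,\qquad z=z(x').
\]
As $A/\tau=200\epsilon$, Lemma~\ref{lem:stat} applies. Suppose its path ends at a leaf $k-1$ with $\kappa_k<1$. Then $\cL(x',y)$ is a constant plus a positive multiple of $\kappa_k(y)$. Every maximizer therefore has $\kappa_k(y)=1$, so $\kappa_k=1$, a contradiction. Hence $a_{\bar k}(z(x'))>2$. Since $a_{\bar k}$ is $2$-Lipschitz and $\epsilon/\tau\leq1/200$, we obtain $a_{\bar k}(z(x))>0$.

An algorithm that solves the class succeeds with probability at least $2/3$ for random secrets. Proposition~\ref{prop:info} and $T\geq1/(2A)$ then give
\begin{equation}\label{eq:product}
N\geq cA^{-1}\cN(2w)\,(1+\sigma^2/A^2).
\end{equation}
For (i), we have $A=\tau^2=(200\epsilon)^2$. Take $w=\tau\sqrt{C_0\ell/\nu}\geq\tau$. Assumption~\ref{a4} follows from \eqref{eq:curv}, and \eqref{eq:product} with $\sigma=1$ and $\sigma=0$ gives the two claims. For (ii), the choice $w=\tau$, $\sigma=1$ gives the first term.

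\textbf{Step 3: the second term in (ii).} We use a different family, with $\sigma=1$. Let $a=24\epsilon^2$ and $w=a^{1/\beta}\leq1/4$. Take $\cN(2w)$ points of $\cY$ at distances greater than $2w$. Choose a unit vector $e$ for which $\{e^\top y:y\in\cY\}=[t_0,t_1]$ has length at least $1$. After reversing $e$ if necessary, at least half of the points satisfy $e^\top v\geq t_0+1/2$. Keep only these points.

The function $\phi(y)=2\chi(4(e^\top y-t_0))-1$ takes values in $[-1,1]$. It equals $1$ on each retained ball $\cB(v,w)$ and equals $-1$ somewhere in $\cY$. With $x_1$ the first coordinate of $x$, let
\begin{gather*}
l(x,y,\omega)=\omega-\tfrac12\|y\|^2+4\epsilon\,\phi(y)\tanh x_1+4\epsilon\log\cosh x_1,\\
\psi_0(y)=q(y),\qquad\psi_v(y)=q(y)+a\,\chi(1-\|y-v\|^2/w^2).
\end{gather*}
Since $a=w^\beta$, these instances satisfy the assumptions. Put $s=\tanh x_1$, and let $a'=0$ for $\psi_0$ and $a'=a$ for $\psi_v$. Then
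\[
\Phi(x)=\max\{4\epsilon s+a',\,-4\epsilon s\}+4\epsilon\log\cosh x_1 .
\]
This function has a kink at $s=-a'/(8\epsilon)\in\{0,-3\epsilon\}$. To the right of the kink its derivative is $4\epsilon(1-s^2+s)\geq2\epsilon$. To the left it is $4\epsilon(s^2+s-1)\leq-4\epsilon$. So the first coordinate of an $\epsilon$-stationary point is within $\epsilon$ of the kink.

The two kinks are at least $3\epsilon$ apart, so no point is $\epsilon$-stationary for both $\psi_0$ and $\psi_v$. A solver must therefore have $\TV(P_0,P_v)\geq1/3$ for every $v$. Lemma~\ref{lem:needle} gives $N\geq c\epsilon^{-4}\cN(2w)$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} establish \eqref{eq:rate1} and \eqref{eq:rate2}. They also show that, for $\beta=2$ and $\nu=0$, dependence on $y$ does not change the exponent: the hard instance then has $w=\infty$, and it remains hard when $q$ is deleted from $\psi$. For smoother responses the situation is different.

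\begin{thm}\label{thm:concave}
Let $\beta\geq2$, and let $\mu,L,\epsilon$ be as in Theorem~\ref{thm:lower}. There are dimensions $n,m\leq C\log^2(1/\epsilon)$ and a set $\cY$ for which solving the class given by Assumptions \ref{a1}--\ref{a5} with $\nu=0$ requires
\[
N\geq c\,\epsilon^{-6}\big/\log^{\lceil\beta\rceil/2}(1/\epsilon).
\]
\end{thm}
\begin{proof}
The idea is to make the inner player hold a magnified copy of the blocks of $x$ that vary on small scales.

\textbf{Step 1: the instance.} Let $\tau=200\epsilon$, $A=\tau^2$, $\sigma=1$ and $w=\infty$. Then $K=1$ and all $\kappa_k$ equal $1$, so we write $G(z)$. With $Q=24\sqrt{J+1}$, let $J$ be the largest even integer such that $A2^{J/2}Q^{\lceil\beta\rceil}\leq1$. Take the smallest $b$ allowed in Proposition~\ref{prop:info}, and let $n=(J+1)b$. As before, $z^j=x^j/(\tau S_j)$.

Let $F=\{j\leq J:\tau S_jQ\leq1\}$, which contains $0$ for small $\epsilon$. Set
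\[
\cY=\{(y^j)_{j\in F}:\ y^j\in\R^b,\ \|y^j\|\leq24/Q\}\subset\cB(0,1).
\]
Define $\tilde z^j=Qy^j$ for $j\in F$ and $\tilde z^j=z^j$ otherwise. For $v\in\R^b$, let $\varsigma(v)=v\,\chi(23-\|v\|)$ and $W(v)=\int_0^{\|v\|}\chi(t-20)\,dt$. For a large absolute constant $\Gamma$, put
\begin{align*}
\psi(x,y)&=A\,G(\tilde z)+q(y),\\
l(x,y,\omega)&=\omega-\frac12\|y\|^2+\frac A{10}\sum_{j=0}^JS_j\langle z^j\rangle
+A\Gamma\sum_{j\in F}S_j^2\Big[W(z^j)-\frac12\|\tilde z^j-\varsigma(z^j)\|^2\Big].
\end{align*}

The linear map $(x,y)\mapsto\tilde z$ has norm at most $Q$. By Lemma~\ref{lem:smooth}(i) and the choice of $J$, the derivatives of $\psi$ of orders $1,\dots,\lceil\beta\rceil$ are bounded by $C$. On $\R^n\times\cY$, the $j$-th term of the last sum in $l$, including the factor $A\Gamma$, has gradient at most $C\tau S_j$ and Hessian at most $C$. These terms involve disjoint variables, and $\sum_{j\in F}(\tau S_j)^2\leq C$. The loss is also $1$-strongly concave in $y$. Hence Assumptions~\ref{a3} and~\ref{a5} hold. The feasible choice $\tilde z^j=\varsigma(z^j)$ and \eqref{eq:range} give $\Phi(0)-\inf\Phi\leq CAT\leq C$.

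In the variables $(S_j\tilde z^j)_{j\in F}$, Lemma~\ref{lem:smooth}(ii) bounds the Hessian of $G$ by $C_2$. So for $\Gamma>C_2$ the function
\begin{equation}\label{eq:inner}
G(\tilde z)-\frac\Gamma2\sum_{j\in F}S_j^2\|\tilde z^j-\varsigma(z^j)\|^2
\end{equation}
is strongly concave in these variables. On $\cY$, the objective $\cL$ is $A$ times \eqref{eq:inner} plus a function of $x$. Thus Assumption~\ref{a4} holds with $\nu=0$.

\textbf{Step 2: stationary points hit the root.} From now on, let $\tilde z$ be the unconstrained maximizer of \eqref{eq:inner}. For $j\in F$ it satisfies
\[
\Gamma S_j^2(\tilde z^j-\varsigma(z^j))=\nabla_{z^j}G(\tilde z).
\]
By Lemma~\ref{lem:smooth}(i), the right side has norm at most $C_12^{j/2}\leq C_1S_j^2$. So $\|\tilde z^j-\varsigma(z^j)\|\leq1/100$ when $\Gamma\geq100C_1$. As $\|\varsigma\|\leq23$, this maximizer is feasible. Therefore $\Phi$ is differentiable, and for $j\in F$,
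\[
\frac\tau A\nabla_{x^j}\Phi=D\varsigma(z^j)^\top S_j^{-1}\nabla_{z^j}G(\tilde z)+\frac{z^j}{10\langle z^j\rangle}+\Gamma S_j\nabla W(z^j).
\]
For $j\notin F$, the same formula holds with $D\varsigma$ replaced by the identity and without the last term.

Suppose $\|\nabla\Phi(x')\|\leq\epsilon$, and evaluate these formulas at $x'$. The left side has norm at most $1/200$. If $j\in F$ and $\|z^j\|\geq21$, the right side has norm at least $(\Gamma-C)S_j>1$, where $C$ is an absolute constant. Hence $\|z^j\|<21$ for all $j\in F$, and $\varsigma$ is the identity near $z^j$.

The vector $\nabla W(z^j)$ is a nonnegative multiple of $z^j$ and vanishes when $\|z^j\|\leq20$. So Lemma~\ref{lem:stat} applies at the point $\tilde z$, with $\widehat z=z(x')$. Since all $\kappa_k$ equal $1$, it gives $a_{\bar k}(\tilde z)>2$. Consequently $a_{\bar k}(z(x))>0$ for every $x\in\cB(x',\epsilon)$.

After subtracting $q(y)$, each sample is an observation of $AG+\xi$ at a point chosen by the algorithm. Proposition~\ref{prop:info} gives $N\geq cT/A^2\geq cA^{-3}Q^{-\lceil\beta\rceil}$, which is the stated bound.
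\end{proof}

Theorem~\ref{thm:upper}(i) with $\nu=0$ matches Theorem~\ref{thm:concave} up to logarithms. For $\beta\geq4$, Theorem~\ref{thm:upper}(ii) needs only $\tO(\epsilon^{-4})$ samples when $\psi$ depends on $x$ alone. The restriction made in \cite{source} thus marks a polynomial gap in complexity even among problems with a concave inner objective.

\section{Examples}\label{sec:ex}
We evaluate the bounds for the two kinds of feasible set used in the experiments of \cite{source}. In both cases $n$ is as large as Theorem~\ref{thm:lower} requires and at most polynomial in $m$ and $\log(1/\epsilon)$.

\subsection{A synthetic problem on a ball}
Let $\cY=\cB(0,1)$. Then $t^{-m}\leq\cN(t)\leq(1+2/t)^m$, and $\cN(t)=1$ for $t\geq2$. For fixed $m$ and up to logarithms, \eqref{eq:rate1} becomes
\[
\epsilon^{-6}\big(1+\sqrt\nu/\epsilon\big)^m .
\]
For a loss $l=\omega+g(x)-\frac12\|y\|^2$, which is the form used in \eqref{eq:inst}, Assumption~\ref{a4} says that the curvature of $\psi$ in $y$ is at most $1+\nu$. There is thus a transition where the curvature of the response passes that of the loss. The complexity is polynomial in $m$ if the excess $\nu$ is at most $c\epsilon^2$, and at least $2^m$ if it is at least $C\epsilon^2$.

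For fixed $m$, the exponent in \eqref{eq:rate2} is
\[
\max\Big\{\frac{3\beta+m}{\beta-1},\ 4+\frac{2m}\beta\Big\}.
\]
The second term is the larger one exactly when $\beta>(4-m+\sqrt{m^2+16})/2$. For a scalar inner variable and $\beta=2,3,4$, the optimal exponents are $7$, $5$ and $9/2$.

\subsection{Distributionally robust optimization}
Let $\cY$ be the probability simplex in $\R^m$, so that $y$ weights $m$ scenarios. By Maurey's sampling argument, each point of $\cY$ is within $k^{-1/2}$ of an average of $k$ vertices. Hence $\cN(2k^{-1/2})\leq m^k$. Conversely, a greedy choice gives at least $(m/(4k))^{k/2}$ subsets of size $k$, any two of which share fewer than $k/2$ elements. The uniform weights on these subsets show that $\cN(k^{-1/2})\geq(m/(4k))^{k/2}$.

For fixed small $\epsilon$ and $\nu\geq C\epsilon^2$, the sample complexity as $m\to\infty$ is therefore $m^{\Theta(\nu/\epsilon^2)}$. On the simplex it remains polynomial in the number of scenarios, but the degree of the polynomial is necessarily of order $\nu/\epsilon^2$.

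\end{document}
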